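\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\He}{\operatorname{He}}

\begin{document}

\title{A wavelet analysis of self-similar processes in a Wiener chaos:\\ the role of the wavelet and the possible limit laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
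We study the centered mean square of the wavelet coefficients of an arbitrary $H$-self-similar process with stationary increments in the $q$th Wiener chaos, $0<H<1$. Nothing is assumed on its kernel. Among bounded wavelets supported in $[0,1]$ with more than $H+1/4$ vanishing moments, neither the order of the variance of this statistic nor its asymptotic normality depends on the wavelet. For such wavelets and $q\ge2$, the laws which can arise as subsequential limits of the standardized statistic are exactly the limits of standardized sums of squares of multiple integrals of order $q-1$. For homogeneous spectral kernels satisfying a regular variation assumption, we also give a necessary and sufficient condition for convergence to a Rosenblatt variable with the largest variance that this assumption allows. The theorem of Bardet and Tudor on the Rosenblatt process is a special case.
\end{abstract}

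\section{Introduction}

A process $(X_t)_{t\in\R}$ is self-similar with index $H$ when $(X_{ct})$ and $(c^HX_t)$ have the same law for each $c>0$. If its increments are stationary and its variance is finite, its covariance is a multiple of that of the fractional Brownian motion (fBm). Many processes share this covariance. The best known non-Gaussian ones are the Hermite processes \cite{DM,Ta}, among them the Rosenblatt process, which has order two. They are special members of a much larger class: in each Wiener chaos of order at least two, homogeneous kernels give an infinite dimensional family of such processes \cite{Do,BaT}. For $q\ge1$ and $0<H<1$, we denote by $\cS_q(H)$ the class of \emph{all} nonzero $H$-self-similar processes with stationary increments whose variables lie in the $q$th chaos.

The index $H$ is commonly estimated from the sample variances of wavelet coefficients. In this paper a \emph{wavelet} is a bounded real Borel function $\psi$, supported in $[0,1]$ and not almost everywhere zero, with $\int\psi=0$. Its number of vanishing moments $Q=Q_\psi\ge1$ is the least integer such that $\int t^Q\psi(t)dt\ne0$. For a scale $a>0$ and $N_a=[N/a]-1$, put
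\[
d(a,j)=\sqrt a\int_0^1\psi(x)X_{a(x+j)}dx,\qquad
\tilde d(a,j)=\frac{d(a,j)}{(\E d^2(a,j))^{1/2}},\qquad
V_N(a)=\frac1{N_a}\sum_{j=1}^{N_a}\big(\tilde d^2(a,j)-1\big).
\]
By self-similarity, the wavelet variation $V_N(a)$ has the law of $v_{N_a}$, where
\[
v_n=v_n(\psi)=\frac1n\sum_{j=1}^n\big(\tilde d^2(1,j)-1\big),\qquad \sigma_n^2=\sigma_n^2(\psi)=\Var v_n(\psi).
\]

For the fBm, $\sqrt n\,v_n$ is asymptotically normal when $Q>H+1/4$, that is, when $Q\ge2$ or $H<3/4$ (see \cite{Ba}). Bardet and Tudor \cite[Theorems 3 and 4]{BT} found a different behavior for the Rosenblatt process. There $n^{1-H}v_n$ converges to a multiple of a Rosenblatt variable, and adding vanishing moments changes neither the rate nor the type of the limit. Rosenblatt limits were also obtained for quadratic variations of Hermite processes \cite{TV,CTV} and for scalograms of Hermite polynomials of Gaussian sequences \cite{CRTT1}. Assaad \cite{As1} recently obtained them for quadratic variations of fractionally filtered generalized Hermite processes with monomial kernels. Higher order limits are known for scalograms of sequences which mix several chaoses \cite{CRTT2}, and normal limits can be recovered by modifying the statistic \cite{AT,LT}. The non-Gaussian results just quoted all use the product structure of the kernels.

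We ask what holds on the whole class $\cS_q(H)$, and we prove three results.

First, the insensitivity to the wavelet found in \cite{BT} is a general fact. \emph{For every $X\in\cS_q(H)$ and any two wavelets $\psi,\phi$ with more than $H+1/4$ vanishing moments, $\sigma_n(\psi)/\sigma_n(\phi)$ lies between two positive constants independent of $n$ and $X$. Moreover $v_n(\psi)/\sigma_n(\psi)$ is asymptotically normal if and only if $v_n(\phi)/\sigma_n(\phi)$ is} (Theorem \ref{Tinv}). The threshold $H+1/4$ is sharp.

Second, we find all the subsequential limits. For $p\ge1$, let $\cC_p$ be the weak closure of the set of laws of
\begin{equation}\label{Cp}
\frac{S-\E S}{\sqrt{\Var S}},\qquad S=Y_1^2+\dots+Y_m^2,\quad Y_1,\dots,Y_m\text{ nonzero elements of the $p$th chaos}.
\end{equation}
\emph{If $q\ge2$, $X\in\cS_q(H)$ and $Q>H+1/4$, every limit point in law of $v_n/\sigma_n$ belongs to $\cC_{q-1}$. For each $H$, a single process with mixing increments has all of $\cC_{q-1}$ as limit points} (Theorem \ref{Tlaws}). For fixed $n$ the law of $v_n/\sigma_n$ is in $\cC_q$, so exactly one order is lost in the limit. In particular, the disappearance of the fourth chaos in \cite{BT} is not special to the Rosenblatt process.

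Third, we consider processes given by a homogeneous spectral kernel. We assume that the mass of the kernel near a coordinate hyperplane is regularly varying with index $\theta<\min(1/2,2Q-2H)$, and that it dominates the mass near the hyperplanes where a sum of several coordinates vanishes. This gives an explicit asymptotic upper bound for $\sigma_n$. \emph{The statistic converges to the Rosenblatt variable of index $1-\theta$ which saturates this bound if and only if the kernel satisfies a coherence condition, in which the wavelet does not appear} (Theorem \ref{Tros}). No product structure or smoothness is needed, and Theorems 3 and 4 of \cite{BT} follow. Section \ref{Sapp} also gives a second chaos process with the rate of \cite{BT} and a different limit, and processes in every chaos with a normal limit at rate $\sqrt n$.

The first two results rest on a description of the limits of sums of squares of multiple integrals. Herry, Malicet and Poly \cite{HMP} showed that a bounded sequence in a Wiener chaos is asymptotically a polynomial in asymptotically Gaussian variables; graded versions are given in \cite{As2,Jo}. Our Lemma \ref{Lultra} is a form of this known principle, and we prove it for completeness. Applied to $v_n/\sigma_n$, it only says that the limits are polynomials of degree at most $2q$. What we add is that the sum of squares structure survives, although the subtracted mean diverges (Proposition \ref{Pstruct}). This yields a criterion for asymptotic normality which extends the classical eigenvalue criterion for Gaussian quadratic forms (see \cite{Vi}). We change the wavelet by Calder\'on's formula, as is done for function spaces \cite{FJW}. The construction in Theorem \ref{Tlaws} follows the idea of Doeblin's universal laws \cite{Doe}. We do not determine which laws of $\cC_{q-1}$ occur along the full sequence.

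Section \ref{Sprel} collects the tools. Section \ref{Ssq} deals with general sums of squares, and Section \ref{Sgen} with general self-similar processes. Section \ref{Sros} treats the Rosenblatt limit, and Section \ref{Sapp} contains the applications.

\section{Preliminaries}\label{Sprel}

\subsection{Multiple Wiener-It\^o integrals and sums of squares}

Let $I_k$ be the multiple integral with respect to an isonormal process on a separable infinite dimensional real Hilbert space $\HH$, and let $\cH_k$ be the $k$th chaos (see \cite{NP}). For symmetric kernels $z$ and $f$ of orders $k$ and $p$, we have $\E I_k(z)^2=k!\|z\|^2$ and
\begin{equation}\label{prod}
I_k(z)I_p(f)=\sum_{r}r!\binom kr\binom prI_{k+p-2r}(z\otimes_rf).
\end{equation}
On a finite sum of chaoses, all $L^p$ norms with $1\le p<\infty$ are equivalent (hypercontractivity). We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Hilbert-Schmidt and operator norms. Both are monotone on nonnegative operators. A symmetric $z\in\HH^{\otimes k}$ defines by contraction an operator $z_{[r]}:\HH^{\otimes r}\to\HH^{\otimes(k-r)}$ for $0\le r\le k$, and $\|z_{[r]}\|_2=\|z\|$.

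For a finite family $\bF=(I_q(f_j))_j$ with symmetric kernels, put $|\bF|^2=\sum_jI_q(f_j)^2$ and
\[
\rho_k(\bF)=\sum_jf_j\otimes_{q-k}f_j=\sum_j(f_j)_{[k]}^*(f_j)_{[k]},\qquad \rho(\bF)=\bigoplus_{k=1}^q\rho_k(\bF).
\]
Each $\rho_k$ is a nonnegative trace class operator on $\HH^{\otimes k}$, and its partial trace over any $k-r$ factors is $\rho_r$. The nonzero eigenvalues of $q!\rho_q$ are those of the covariance matrix of $\bF$. By \eqref{prod},
\begin{equation}\label{chaos}
|\bF|^2-\E|\bF|^2=\sum_{k=1}^q(q-k)!\binom qk^2I_{2k}(\rho_k(\bF)).
\end{equation}
Formulas (2.5) and (3.6) of Nourdin and Rosi\'nski \cite{NR} give
\begin{equation}\label{pos}
\Cov\big(I_q(f)^2,I_q(f')^2\big)\ge\sum_{k=1}^q\|f\otimes_kf'\|^2=\sum_{k=1}^q\langle f\otimes_{q-k}f,f'\otimes_{q-k}f'\rangle .
\end{equation}
From \eqref{chaos} and \eqref{pos} we get
\begin{equation}\label{var}
\|\rho(\bF)\|_2^2\le\Var|\bF|^2\le C_q\|\rho(\bF)\|_2^2 .
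\end{equation}
For fixed $h$, the map $F\mapsto\langle\rho(F)h,h\rangle^{1/2}$ is a continuous seminorm on $\cH_q$. The Cauchy-Schwarz inequality therefore gives, for any measure $\nu$ and any positive weight $\varpi$,
\begin{equation}\label{CS}
\rho\Big(\int c_uF_u\,\nu(du)\Big)\le\int|c_u|\varpi_u\,\nu(du)\int|c_u|\varpi_u^{-1}\rho(F_u)\,\nu(du).
\end{equation}

\subsection{Asymptotically Gaussian coordinates}

Fix a free ultrafilter $\cU$ on the integers. Let $\cH_k^*$ be the space of $L^2$-bounded sequences in $\cH_k$, with inner product $\lim_\cU\E A_nB_n$, modulo null sequences. It is a Hilbert space \cite{He}. We define $\cH_k^*(\ell^2)$ in the same way from the $\ell^2$-valued chaos. For $Z=I_k(z)$ and $A=I_p(f)$, put
\[
Z\diamond A=I_{k+p}(z\otimes f),\qquad \partial_ZA=\frac{p!}{(p-k)!}I_{p-k}(z\otimes_kf)\quad(\partial_ZA=0\text{ if }p<k).
\]
The operator $\partial_Z$ is the adjoint of $A\mapsto Z\diamond A$. These operations and the ordinary product are bounded on chaoses of fixed orders. They therefore pass to the algebraic direct sums $\bigoplus_p\cH_p^*$ and $\bigoplus_p\cH_p^*(\ell^2)$.

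An element of $\cH_k^*$, $k\ge1$, is \emph{primitive} if it is orthogonal to all $A\diamond B$ with $A\in\cH_r^*$, $B\in\cH_{k-r}^*$ and $0<r<k$. Testing against top singular vectors shows that $(I_k(z_n))_n$ is primitive if and only if
\begin{equation}\label{prim}
\lim_\cU\|(z_n)_{[r]}\|_\infty=0\qquad\text{for }0<r<k .
\end{equation}
A \emph{system} is a finite orthonormal family $Z=(Z_1,\dots,Z_m)$ of primitive elements, of orders $k_1,\dots,k_m$. We write $\partial_i=\partial_{Z_i}$ and $\partial_i^*A=Z_i\diamond A$. The weight of a multi-index $\alpha$ is $w(\alpha)=\sum k_i\alpha_i$. We denote by $\He_\alpha$ the monic Hermite polynomials on $\R^m$, and by $G$ a standard Gaussian vector.

\begin{lemma}\label{Lultra}
(i) For every system, $[\partial_i,\partial_j]=0$, $[\partial_i,\partial_j^*]=\delta_{ij}$ and $Z^{\diamond\alpha}=\He_\alpha(Z)$. The representatives of $Z$ converge in law to $G$ along $\cU$.

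(ii) Given finitely many elements of the spaces $\cH_k^*$ and $\varepsilon>0$, there is a system such that each given element of order $k$ is within $\varepsilon$ of the span of $\{Z^{\diamond\alpha}:w(\alpha)=k\}$.
\end{lemma}

\begin{proof}
(i) The $\partial_i$ commute because the product $\diamond$ is commutative and associative. Let $z,z'$ have orders $k,l$ and let $A=I_p(f)$. Counting the variables of $z'$ which are contracted with $z$ gives
\[
\partial_{I_l(z')}\big(I_k(z)\diamond A\big)=\sum_{r=0}^{k\wedge l}l!\binom kr\binom p{l-r}I_{k+p-l}\big((z'\otimes_rz)\otimes_{l-r}f\big),
\]
where the last contraction uses the remaining variables of $z'$. The term $r=0$ is $I_k(z)\diamond\partial_{I_l(z')}A$. The term $r=k=l$, if present, is $\E[I_k(z)I_l(z')]A$. For primitive elements the other terms tend to zero by \eqref{prim}. This proves the commutation relations.

By \eqref{prod} and \eqref{prim}, multiplication by $Z_i$ equals $\partial_i^*+\partial_i$. Hence $Z_iZ^{\diamond\alpha}=Z^{\diamond(\alpha+e_i)}+\alpha_iZ^{\diamond(\alpha-e_i)}$, which is the Hermite recursion. So $\He_\alpha(Z)=Z^{\diamond\alpha}$. This element has mean zero for $\alpha\ne0$, so the moments of $Z$ are those of $G$.

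(ii) The space $\cH_k^*$ is the orthogonal sum of its primitive elements and of the closed span of the products $A\diamond B$. By induction on $k$, the $\diamond$-products of primitive elements of total order $k$ span a dense subspace. By orthonormalization in each order, finitely many primitive elements always lie in the span of one system.
\end{proof}

\section{The case of a general sum of squares}\label{Ssq}

Throughout this section, $\bF_n$ is a finite family in $\cH_q$ for each $n$, and
\[
T_n=|\bF_n|^2-\E|\bF_n|^2,\qquad \E T_n^2=1 .
\]
The means $\E|\bF_n|^2$ may be unbounded. Let $T$ be the class of $(T_n)$. Given a system $Z$, put
\[
t_\alpha=\langle T,Z^{\diamond\alpha}\rangle,\qquad P=\sum_\alpha t_\alpha\He_\alpha/\alpha! .
\]
Then $P(Z)$ is the orthogonal projection of $T$ on the polynomials in $Z$. By Lemma \ref{Lultra}, a suitable choice of $Z$ makes the law of $P(G)$ arbitrarily close, in the quadratic Wasserstein distance, to the limit law of $T_n$ along $\cU$.

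\subsection{Expansion in the Gaussian coordinates}

Choose representatives $Z_{i,n}=I_{k_i}(z_{i,n})$ of variance one, so that $\|z_{i,n}\|\le1$. We often omit the index $n$. For $w(\beta)=w(\beta')=k\in\{1,\dots,q\}$,
\begin{equation}\label{gram}
\E\langle\partial^\beta\bF_n,\partial^{\beta'}\bF_n\rangle=\frac{q!^2}{(q-k)!}\langle\rho_k(\bF_n)z^{\otimes\beta},z^{\otimes\beta'}\rangle .
\end{equation}
By \eqref{var}, $\|\rho(\bF_n)\|_2\le1$. Hence for $\beta\ne0$ the sequence $(\partial^\beta\bF_n)$ is bounded. It defines $\bF^\beta\in\cH^*_{q-w(\beta)}(\ell^2)$, with $\bF^\beta=0$ if $w(\beta)>q$.

\begin{prop}\label{Pstruct}
There are vectors $u_\beta\in\cH^*_{q-w(\beta)}(\ell^2)$, $1\le w(\beta)\le q$, such that the vector valued polynomial $Y=\sum_\beta u_\beta\He_\beta/\beta!$ satisfies
\begin{equation}\label{struct}
P(x)=\|Y(x)\|^2-\E\|Y(G)\|^2+\sum_{i:\,k_i\text{ even}}t_{e_i}x_i,\qquad
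\E\|\partial^\beta Y(G)\|^2=\|\bF^\beta\|^2\quad(\beta\ne0).
\end{equation}
Here $\partial^\beta Y$ is the usual partial derivative.
\end{prop}

\begin{proof}
\emph{Step 1.} We show that for $|\alpha|\ge2$,
\begin{equation}\label{talpha}
t_\alpha=\sum_{\beta\le\alpha,\ \beta\ne0,\alpha}\binom\alpha\beta\langle\bF^\beta,\bF^{\alpha-\beta}\rangle .
\end{equation}
Both sides vanish unless $w(\alpha)=2k$ with $k\le q$. In that case, list the factors of $z^{\otimes\alpha}$ as $y^1,\dots,y^l$, of orders $p_1,\dots,p_l$, where $l=|\alpha|$. We use \eqref{chaos} and sort the $(2k)!$ permutations by the number $r_i$ of variables of $y^i$ which meet the first $k$ variables of $\rho_k$. This gives
\[
\E[T_nZ_n^{\diamond\alpha}]=\frac{q!^2}{(q-k)!}\sum_{r_1+\dots+r_l=k}\ \prod_{i=1}^l\binom{p_i}{r_i}\tr(\rho_kB_r),\qquad B_r=\bigotimes_{i=1}^ly^i_{[r_i]} .
\]
By \eqref{gram}, the terms in which every $r_i$ is $0$ or $p_i$ give the right side of \eqref{talpha} in the limit.

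Consider any other term, say with $0<r_1<p_1$. Polar decomposition and the Cauchy-Schwarz inequality give
\begin{equation}\label{mixed}
|\tr(\rho_kB_r)|^2\le\tr(\rho_k|B_r|)\,\tr(\rho_k|B_r^*|).
\end{equation}
We have $|B_r|=\bigotimes_i|y^i_{[r_i]}|$. For any $i$ with $r_i\ge1$, we bound the other factors by their operator norms and take the partial trace:
\[
\tr(\rho_k|B_r|)\le\tr\big(\rho_{r_i}|y^i_{[r_i]}|\big)\prod_{j\ne i}\|y^j_{[r_j]}\|_\infty
\le\|\rho_{r_i}\|_2\|y^i\|\prod_{j\ne i}\|y^j_{[r_j]}\|_\infty\le\prod_{j\ne i}\|y^j_{[r_j]}\|_\infty .
\]
The same final bound holds for $\tr(\rho_k|B_r^*|)$ whenever $p_i-r_i\ge1$. The choice $i=1$ shows that both traces on the right of \eqref{mixed} are at most one. The choice $i=2$ is allowed for at least one of them. That trace is then at most $\|y^1_{[r_1]}\|_\infty$, which tends to zero by \eqref{prim}. This proves \eqref{talpha}.

\emph{Step 2.} On $\bigoplus_p\cH_p^*(\ell^2)$ consider the usual vacuum projection of the commutation relations,
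\[
\Pi=\sum_\gamma\frac{(-1)^{|\gamma|}}{\gamma!}\partial^{*\gamma}\partial^\gamma .
\]
The sum is finite on each vector, and $\Pi$ is symmetric and preserves the order. The commutation relations give $\partial_i\Pi=0$, hence $\Pi^2=\Pi$. The binomial formula gives $\sum_\gamma\partial^{*\gamma}\Pi\partial^\gamma/\gamma!=\mathrm{Id}$. Therefore
\[
\langle A,B\rangle=\sum_\gamma\frac1{\gamma!}\langle\Pi\partial^\gamma A,\Pi\partial^\gamma B\rangle .
\]
Put $u_\beta=\Pi\bF^\beta$. Since $\partial^\gamma\bF^\beta=\bF^{\beta+\gamma}$, we obtain for $\beta,\beta'\ne0$
\[
\langle\bF^\beta,\bF^{\beta'}\rangle=\sum_\gamma\frac1{\gamma!}\langle u_{\beta+\gamma},u_{\beta'+\gamma}\rangle=\E\langle\partial^\beta Y(G),\partial^{\beta'}Y(G)\rangle .
\]
Vectors $u_\beta$ of different weights are orthogonal, so $\E\langle Y(G),\partial^\alpha Y(G)\rangle=0$ for $\alpha\ne0$. By Leibniz' rule and \eqref{talpha}, $\E[(\partial^\alpha\|Y\|^2)(G)]$ equals $t_\alpha$ for $|\alpha|\ge2$, and it vanishes for $|\alpha|=1$. These numbers are the Hermite coefficients $\E[\|Y(G)\|^2\He_\alpha(G)]$. Finally $t_0=0$, and $t_{e_i}=0$ for odd $k_i$ by \eqref{chaos}.
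\end{proof}

\subsection{A criterion for the central limit theorem}

\begin{prop}\label{Pclt}
$T_n$ converges in law to $\mathcal N(0,1)$ if and only if $\|\rho(\bF_n)\|_\infty\to0$.
\end{prop}

\begin{proof}
It suffices to prove the equivalence along each free ultrafilter. If $\|\rho(\bF_n)\|_\infty\to0$, all the $\bF^\beta$ vanish by \eqref{gram}. Then $Y=0$ and $P$ is linear for every system, so the limit law is Gaussian.

Conversely, suppose the limit is $\mathcal N(0,1)$ and fix a system. Along $\cU$, the pair $(T_n,Z_n)$ converges in law, with all its moments, to a pair $(T',G)$. Comparing Hermite coefficients gives $\E[T'|G]=P(G)$. By Jensen's inequality, $\E e^{\lambda P(G)}<\infty$ for every $\lambda$.

If $Y\ne0$, then $Y$ is not constant, since $\E Y(G)=0$. The leading form of $P$ is then nonnegative, nonzero and of degree at least two. Thus $P(x)\ge c|x|^2$ for large $x$ in an open cone, and $\E e^{\lambda P(G)}=\infty$ for large $\lambda$. Hence $Y=0$, and all the $\bF^\beta$ vanish by \eqref{struct}.

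By \eqref{gram}, the continuous seminorm $(I_k(h_n))\mapsto\lim_\cU\langle\rho_k(\bF_n)h_n,h_n\rangle^{1/2}$ on $\cH_k^*$ vanishes at every $Z^{\diamond\beta}$ of weight $k$, for every system. By Lemma \ref{Lultra}(ii) it vanishes identically. We conclude by taking for $h_n$ a top unit eigenvector of $\rho_k(\bF_n)$.
\end{proof}

\subsection{The noncentral limits}

The class $\cC_p$ does not change if each $Y_\nu$ in \eqref{Cp} may have any order $k\in\{1,\dots,p\}$. Indeed, for $k<p$ let $\zeta_s\in\cH_{p-k}$ be i.i.d., of variance one and independent of $Y_\nu$. Then $Y_\nu\zeta_s\in\cH_p$, and $n^{-1}\sum_{s\le n}(Y_\nu\zeta_s)^2\to Y_\nu^2$ in $L^2$.

\begin{prop}\label{Pdrop}
If $q\ge2$ and $\|\rho_q(\bF_n)\|_\infty\to0$, every limit point in law of $(T_n)$ belongs to $\cC_{q-1}$.
\end{prop}

\begin{proof}
Every limit point is the limit along some $\cU$. It is therefore enough to show that, for every system, $P(G)$ is a limit in law of centered sums of squares of multiple integrals of orders at most $q-1$, with convergence of the variances.

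By \eqref{gram}, $u_\beta=0$ when $w(\beta)=q$. Choose an orthonormal basis of the span of the $u_\beta$ of each weight. Then $\|Y\|^2=\sum_\nu p_\nu^2$, where each $p_\nu$ is a combination of polynomials $\He_\beta$ of a single weight $w_\nu\in\{1,\dots,q-1\}$. In particular the variables with $k_i\ge q$ do not occur in the $p_\nu$. Put $k_i'=k_i$ if $k_i<q$, and $k_i'=2$ otherwise.

We build another system $Z'$, with independent components of orders $k_i'$. For i.i.d.\ standard Gaussian variables $G_s$, let $\zeta^{(l)}=(n\,l!)^{-1/2}\sum_{s\le n}\He_l(G_s)$. If $k_i'$ is odd, let $Z'_{i,n}$ be a copy of $\zeta^{(k'_i)}$. If $k_i'=2l$, so that $l\le q-1$, let
\[
Z'_{i,n}=\pm(2n)^{-1/2}\sum_{s\le n}\zeta_{i,s}\diamond\zeta_{i,s},
\]
where the $\zeta_{i,s}$ are independent copies of $\zeta^{(l)}$ and the sign is that of $t_{e_i}$ (any sign if $t_{e_i}=0$).

In each of these sums the $n$ kernels live on mutually orthogonal subspaces of $\HH$. So the norms in \eqref{prim} are $O(n^{-1/2})$. By Lemma \ref{Lultra}(i), the centered variable $\zeta^{(l)}\diamond\zeta^{(l)}-((\zeta^{(l)})^2-1)$ tends to zero in $L^2$ along $\cU$. Hence $Z'$ is a system, and $p_\nu(Z')$ is represented by a sequence $A_{\nu,n}\in\cH_{w_\nu}$. By independence of the copies, $P(Z_n')$ differs by $o(1)$ in $L^2$ from the centered version of
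\[
\sum_\nu A_{\nu,n}^2+\sum_{i:\,k_i\text{ even}}|t_{e_i}|(2n)^{-1/2}\sum_{s\le n}\zeta_{i,s}^2 .
\]
Since $P(Z'_n)$ converges in law to $P(G)$ along $\cU$, with its moments, the proof is complete.
\end{proof}

\section{The case of a general self-similar process}\label{Sgen}

Let $X\in\cS_q(H)$, with $\E X_1^2=1$, and let $F_{a,t}$ be the variable $\int\psi(x)X_{t+ax}dx$ divided by its standard deviation. Put $\bd_n=\bd_n(\psi)=(\tilde d(1,j))_{1\le j\le n}$ and $s_n=n\sigma_n(\psi)$. For all $a>0$ and $t\in\R$,
\begin{equation}\label{law}
(F_{a,t+aj})_{0\le j<n}\text{ has the law of }\bd_n .
\end{equation}
By stationarity and \eqref{pos},
\begin{equation}\label{add}
s_{m+n}\le s_m+s_n,\qquad s_{m+n}^2\ge s_m^2+s_n^2,\qquad s_n\ge s_1\sqrt n>0 .
\end{equation}
The covariance $\chi(t)=\E F_{1,0}F_{1,t}$ is a multiple of $\iint\psi(x)\psi(y)|t+x-y|^{2H}dxdy$. A Taylor expansion of order $2Q$ gives
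\begin{equation}\label{decay}
|\chi(t)|\le C(1+|t|)^{-\tau},\qquad\tau=2Q-2H .
\end{equation}

\subsection{Change of the wavelet}

\begin{theorem}\label{Tinv}
Let $q\ge1$, $0<H<1$ and $X\in\cS_q(H)$. Let $\psi$ and $\phi$ be wavelets with $Q_\phi>H+1/4$.

(i) For all $n$, $\sigma_n(\phi)\le C\sigma_n(\psi)$, where $C$ depends only on $q$, $H$, $\psi$ and $\phi$.

(ii) Suppose also that $Q_\psi>H+1/4$. Then, along any increasing sequence of integers, $v_n(\phi)/\sigma_n(\phi)$ converges in law to $\mathcal N(0,1)$ if and only if $v_n(\psi)/\sigma_n(\psi)$ does.
\end{theorem}

\begin{proof}
\emph{Step 1: a reproducing formula.} Write $\hat\psi(s)=\int e^{isx}\psi(x)dx$, $\psi_a=a^{-1}\psi(\cdot/a)$ and $\bar a=\max(1,a)$. Choose a smooth even $\vartheta\ge0$, compactly supported in $\R\setminus\{0\}$, with $\int_0^\infty|\hat\psi(a)|^2\vartheta(a)\,da/a=1$. Let $\omega$ be the real Schwartz function with $\hat\omega=\overline{\hat\psi}\vartheta$, and put $c_a=\omega_a*\phi$. Then
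\begin{equation}\label{ca}
\sup_{|u|\le1}|c_a(b+u)|\le\bar c_a(b):=C\bar a^{-Q_\phi-1}(1+|b|/\bar a)^{-2}.
\end{equation}
For $a\le1$ this follows from $|c_a(b)|\le\sup|\phi|\int_{b-1}^b|\omega_a|$. For $a\ge1$ it follows from a Taylor expansion of $\omega$ and the vanishing moments of $\phi$.

The function $\int_\delta^{1/\delta}\psi_a*c_a\,da/a$ has Fourier transform $\hat\phi$ times a factor which lies in $[0,1]$ and tends to one on $\R\setminus\{0\}$ as $\delta\to0$. For a rapidly decreasing $h$ with $\int h=0$, the variance of $\int h(t)X_tdt$ is a multiple of $\int|\hat h(s)|^2|s|^{-2H-1}ds$. By dominated convergence, the $j$th component of $\bd_n(\phi)$ therefore equals
\[
C\int_0^\infty\int_\R a^Hc_a(t-j)F_{a,t}\,dt\,\frac{da}a .
\]
The integral converges absolutely in $L^2(\Omega)$ by \eqref{ca}.

\emph{Step 2: an operator inequality.} Since $H>0$ and $Q_\phi>H+1/4$, the measure $\nu(da,db)=a^{H-1}\bar a^{1/4}\bar c_a(b)\,da\,db$ is finite. Apply \eqref{CS} with the weight $\bar a^{1/4}$, sum over $j$, and use $\sum_{j=1}^n|c_a(t-j)|\le\int_0^n\bar c_a(t-u)du$. We obtain
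\begin{equation}\label{opineq}
\rho(\bd_n(\phi))\le C\int\bar a^{-1/2}\Lambda_n(a,b)\,\nu(da,db),\qquad\Lambda_n(a,b)=\int_b^{b+n}\rho(F_{a,t})\,dt .
\end{equation}
For every integer $m\ge n/a$,
\begin{equation}\label{blocks}
\Lambda_n(a,b)\le\int_0^a\rho\big((F_{a,b+u+aj})_{0\le j<m}\big)\,du .
\end{equation}
By \eqref{var} and \eqref{law}, this gives $\|\Lambda_n(a,b)\|_2\le as_m$. We now use \eqref{add} in three cases.
\begin{itemize}
\item If $a\le1$, take $m=n\lceil1/a\rceil$. Then $as_m\le2s_n$.
\item If $1\le a\le n$, take $m=\lceil n/a\rceil\le\min(n,2n/a)$. Then $s_n^2\ge\lfloor n/m\rfloor s_m^2\ge as_m^2/4$, so $as_m\le2\sqrt a\,s_n$.
\item If $a\ge n$, we have directly $\|\Lambda_n(a,b)\|_2\le ns_1\le\sqrt a\,s_n$.
\end{itemize}
In all cases,
\begin{equation}\label{dom}
\bar a^{-1/2}\|\Lambda_n(a,b)\|_2\le2s_n .
\end{equation}
Now (i) follows from \eqref{var}, \eqref{opineq} and \eqref{dom}.

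\emph{Step 3: transfer of normality.} Suppose that $v_n(\psi)/\sigma_n(\psi)$ is asymptotically normal along the given sequence. By \eqref{law} and Proposition \ref{Pclt},
\[
\|\rho((F_{a,t_n+aj})_{0\le j<n})\|_\infty=o(s_n)
\]
for any $a$ and any sequence $(t_n)$. This norm is also at most $s_n$. Fix $(a,b)$ and take $m=n\lceil1/a\rceil$ in \eqref{blocks}. The family there splits into $\lceil1/a\rceil$ blocks of length $n$, so dominated convergence in $u$ gives $\|\Lambda_n(a,b)\|_\infty=o(s_n)$.

By \eqref{dom}, dominated convergence also applies in \eqref{opineq}, and it gives $\|\rho(\bd_n(\phi))\|_\infty=o(s_n)$. By (i) with the wavelets exchanged, $s_n\le Cn\sigma_n(\phi)$. Proposition \ref{Pclt} now shows that $v_n(\phi)/\sigma_n(\phi)$ is asymptotically normal. The converse holds by symmetry.
\end{proof}

\begin{remark}
The condition $Q_\phi>H+1/4$ cannot be weakened. For the fBm, $n\sigma_n^2=2\sum_{|j|<n}(1-|j|/n)\chi(j)^2$. If $H\ge3/4$, this is bounded for $Q\ge2$. It is unbounded for $Q=1$, since then $\chi(j)\sim cj^{2H-2}$ with $c\neq0$.
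\end{remark}

\subsection{The limit laws of the wavelet variation}

\begin{theorem}\label{Tlaws}
Let $q\ge2$ and $0<H<1$.

(i) If $X\in\cS_q(H)$ and $Q>H+1/4$, every limit point in law of $v_n/\sigma_n$ belongs to $\cC_{q-1}$.

(ii) There is $X\in\cS_q(H)$ with mixing increments such that, for every wavelet, every law in $\cC_{q-1}$ is a limit point of $v_n/\sigma_n$.
\end{theorem}

\begin{proof}
(i) Since $\tau>1/2$, \eqref{decay} gives $\|\rho_q(\bd_n)\|_\infty\le\sum_{|j|<n}|\chi(j)|=o(\sqrt n)$. This is $o(s_n)$ by \eqref{add}. Apply Proposition \ref{Pdrop} to $\bF_n=\bd_n/\sqrt{s_n}$.

(ii) For a process $X$, put $\Delta_jX=(X_{j+x}-X_j)_{0\le x\le1}$ and
\[
\Theta_n(X)=\frac1n\sum_{j=1}^n\big(\Delta_jX\otimes\Delta_jX-\E[\Delta_jX\otimes\Delta_jX]\big).
\]
We measure $\Theta_n$ in $L^2(\Omega\times[0,1]^2)$. For every wavelet, $v_n$ is a fixed positive multiple of $\langle\Theta_n(X),\psi\otimes\psi\rangle$.

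\emph{Step 1: one building block.} Let $S=\sum_{\nu=1}^pY_\nu^2$ have mean one, where the $Y_\nu\in\cH_{q-1}$ depend on finitely many independent Gaussian coordinates $G_1,\dots,G_r$. Let $W^0,\dots,W^p$ be the spectral measures of independent white noises. For $\lambda\ge1$, the functions
\[
h_i^\lambda(x)=(2\lambda|x|)^{-1/2}\mathbf 1\{i\lambda\le-\log|x|<(i+1)\lambda\},\qquad1\le i\le r,
\]
are even and orthonormal. For $c>0$ they satisfy $\|c^{-1/2}h_i^\lambda(\cdot/c)-h_i^\lambda\|^2\le2|\log c|/\lambda$. Realize $G_i$ as $\int h_i^\lambda dW^0$, and let $y_\nu^\lambda\in L^2(\R^{q-1})$ be the resulting kernel of $Y_\nu$. Write $\Sigma x$ for the sum of the coordinates of $x$, and define
\begin{align*}
X^\lambda_t&=\sum_\nu\int\big(e^{it(\Sigma x+\eta)}-1\big)|\eta|^{-H-q/2}\,y_\nu^\lambda(x/|\eta|)\,W^0(dx_1)\cdots W^0(dx_{q-1})W^\nu(d\eta),\\
B_t^\nu&=\int(e^{it\eta}-1)|\eta|^{-H-1/2}W^\nu(d\eta).
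\end{align*}
On the support of the first kernel, $|\Sigma x|\le qe^{-\lambda}|\eta|$. For $t$ in a bounded set, its $L^2(dx)$ norm is thus at most $C\min(1,|\eta|)|\eta|^{-H-1/2}$. So $\E(X_1^\lambda)^2$ is bounded by a constant depending only on $q$ and $H$. By homogeneity, $X^\lambda\in\cS_q(H)$.

For fixed $\eta\ne0$, the kernel of $X^\lambda_t$ differs by $o(1)$ in $L^2(dx)$, as $\lambda\to\infty$, from that of $\sum_\nu Y_\nu B_t^\nu$. By dominated convergence, $X_t^\lambda-\sum_\nu Y_\nu B^\nu_t\to0$ in $L^2(\Omega)$, locally uniformly in $t$. By hypercontractivity this also holds in $L^4(\Omega)$.

The $B^\nu$ are independent fBms, independent of the $Y_\nu$. Let $\mathcal R$ be their covariance on $[0,1]^2$. The mean ergodic theorem gives $\Theta_n(\sum_\nu Y_\nu B^\nu)\to(S-1)\mathcal R$, and the norm of the error does not depend on $\lambda$. Hence
\begin{equation}\label{block}
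\lim_{n\to\infty}\limsup_{\lambda\to\infty}\|\Theta_n(X^\lambda)-(S-1)\mathcal R\|=0 .
\end{equation}

\emph{Step 2: superposition.} Choose sums $S_m$ as in Step 1 whose standardized laws have every element of $\cC_{q-1}$ as a limit point. Let $\kappa_m=\sqrt{\Var S_m}$. Put $\delta_1=1$, $\varepsilon_m=\delta_m^2\kappa_m/m$ and $\delta_{m+1}=\min(\delta_m,\varepsilon_m)/2$, so that $\sum_{l>m}\delta_l\le\varepsilon_m$. We take $X=\sum_m\delta_mX^{(m)}$, where the $X^{(m)}$ are independent blocks attached to the $S_m$. Their parameters $\lambda_m$ are chosen inductively.

Suppose that $X^{<m}=\sum_{l<m}\delta_lX^{(l)}$ has been chosen. Its increments are a shift covariant functional of independent white noises. They are therefore mixing, and $\Theta_n(X^{<m})\to0$. By independence, and because all the covariances are multiples of that of the fBm,
\[
\Big\|\frac1n\sum_{j\le n}\Delta_jX^{<m}\otimes\Delta_jX^{(m)}\Big\|^2\le\frac C{n^2}\sum_{i,j\le n}\big(\E\langle\Delta_iB^1,\Delta_jB^1\rangle\big)^2\longrightarrow0,
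\]
uniformly in $\lambda_m$. Using \eqref{block}, we can choose first $n_m>n_{m-1}$ and then $\lambda_m$ so that
\[
\|\Theta_{n_m}(X^{<m}+\delta_mX^{(m)})-\delta_m^2(S_m-1)\mathcal R\|\le\varepsilon_m .
\]
By the Cauchy-Schwarz inequality and hypercontractivity, the later blocks change $\Theta_{n_m}$ by at most $C\sum_{l>m}\delta_l\le C\varepsilon_m$. Since $\langle\mathcal R,\psi\otimes\psi\rangle>0$ and $\varepsilon_m=o(\delta_m^2\kappa_m)$, we conclude that
\[
v_{n_m}/\sigma_{n_m}-(S_m-1)/\kappa_m\to0\quad\text{in }L^2
\]
for every wavelet. The process $X$ belongs to $\cS_q(H)$, and its increments are mixing for the same reason as those of $X^{<m}$.
\end{proof}

\begin{remark}
For $q=2$ the answer is explicit. Diagonalizing a nonnegative Gaussian quadratic form and ordering its eigenvalues, as in \cite{NPo}, shows that $\cC_1$ consists of the laws of
\[
\lambda_0G_0+\sum_{j\ge1}\lambda_j(G_j^2-1),\qquad\lambda_j\ge0,\quad\lambda_0^2+2\sum_{j\ge1}\lambda_j^2=1 .
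\]
In general, hypercontractivity bounds the $L^p$ norm of a law in $\cC_{q-1}$ by $(p-1)^{q-1}$ for $p\ge2$. The standardized version of $\He_{q-1}(G_1)^2$ attains this order of growth. So the classes are strictly increasing, and for $q\ge3$ there are limit points which are not limits of second chaos variables.
\end{remark}

\section{The case of a Rosenblatt limit}\label{Sros}

\subsection{Chaos expansion in the spectral domain}

Let $q\ge2$, and let $I_q$ now be the spectral multiple integral with respect to one white noise. Following \cite{Do}, we consider
\begin{equation}\label{dob}
X_t=I_q\big((e^{it\Sigma\xi}-1)g(\xi)\big),
\end{equation}
where $g$ is a symmetric Borel function on $\R^q$ with $g(-\xi)=\overline{g(\xi)}$ and $g(c\xi)=c^{-H-q/2}g(\xi)$ for $c>0$. Write $\xi=su$ with $\Sigma u=1$, and let $du=du_1\cdots du_{q-1}$. Then
\begin{equation}\label{polar}
|g(\xi)|^2d\xi=|s|^{-2H-1}ds\,|g(u)|^2du .
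\end{equation}
Thus \eqref{dob} defines an element of $\cS_q(H)$ exactly when $0<\int|g(u)|^2du<\infty$. We normalize this integral to one. Let $U$ have density $|g(u)|^2$ on $\{\Sigma u=1\}$, and put
\[
A_k=U_1+\dots+U_k,\qquad M_k(\varepsilon)=\mathbb P(|A_k|\le\varepsilon),\qquad M=M_1 .
\]
Note that $M_q(\varepsilon)=0$ for $\varepsilon<1$. Our assumption on the mass is the following.
\begin{itemize}
\item[(M)] $M$ is regularly varying at $0$ with index $\theta$, where $0<\theta<\min(1/2,2Q-2H)$, and $M_k=o(M)$ at $0$ for $2\le k<q$.
\end{itemize}

Let $J(H)=\int_\R|\hat\psi(s)|^2|s|^{-2H-1}ds$ and $f(\xi)=J(H)^{-1/2}\hat\psi(\Sigma\xi)g(\xi)$. Then $\tilde d(1,j)=I_q(e^{ij\Sigma\xi}f)/\sqrt{q!}$. By \eqref{polar}, $|f|^2$ is the density of $\Xi U$, where $\Xi$ is independent of $U$ and has density $|\hat\psi(s)|^2|s|^{-2H-1}/J(H)$. In particular $\chi(t)=\E e^{it\Xi}$.

For $x\in\R^k$ write $f(x,\cdot)=\sqrt{m_k(x)}\,e_x$, with $e_x$ a unit vector of $L^2(\R^{q-k})$. Put $D_n(s)=n^{-1}\sum_{j=1}^ne^{ijs}$. Formula \eqref{chaos} becomes
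\begin{equation}\label{vn}
v_n=\sum_{k=1}^q\frac1{k!}\binom qkI_{2k}(K_{k,n}),
\end{equation}
where $K_{k,n}=q!\rho_k(\bd_n)/n$ is the operator on $L^2(\R^k)$ with kernel
\[
K_{k,n}(x,y)=K^0_{k,n}(x,y)\langle e_x,e_y\rangle,\qquad K^0_{k,n}(x,y)=D_n(\Sigma x-\Sigma y)\sqrt{m_k(x)m_k(y)} .
\]
As an integrand, an operator with kernel $K(x,y)$ is identified with the function $K(x,-y)$.

The nonzero eigenvalues of $K^0_{k,n}$ are those of the Gram matrix $(n^{-1}\chi_k(i-j))_{i,j\le n}$, where $\chi_k(j)=\E e^{ij\Xi A_k}=\E\chi(jA_k)$. We have $|K_{k,n}|\le|K^0_{k,n}|$ pointwise. Also $K_{k,n}$ is the compression of $K^0_{k,n}\otimes\mathrm{Id}$ by the isometry $h\mapsto h(x)\overline{e_x}$. Hence
\begin{equation}\label{Kbounds}
\|K_{k,n}\|_2^2\le\|K_{k,n}^0\|_2^2=\frac1{n^2}\sum_{i,j\le n}\chi_k(i-j)^2,\qquad\|K_{k,n}\|_\infty\le\frac1n\sum_{|j|<n}|\chi_k(j)| .
\end{equation}

\begin{lemma}\label{Label}
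Let $\Phi$ be almost everywhere continuous on $(0,\infty)$, with $|\Phi(t)|\le C(1+t)^{-\tau}$. Let $M^*$ be positive, bounded, nondecreasing and regularly varying at $0$ with index $\theta\in(0,\tau)$. If $M_k/M^*\to c\in[0,\infty)$ at $0$, then
\[
\lim_{\varepsilon\to0}\frac{\E\Phi(|A_k|/\varepsilon)}{M^*(\varepsilon)}=c\,\theta\int_0^\infty\Phi(t)t^{\theta-1}dt .
\]
\end{lemma}

\begin{proof}
On each interval $[0,T]$, the measures with distribution functions $M_k(\varepsilon t)/M^*(\varepsilon)$ converge weakly to $c\theta t^{\theta-1}dt$. Fix $\theta'\in(\theta,\tau)$. Potter's bound \cite{BGT} gives $M_k(\varepsilon t)\le Ct^{\theta'}M^*(\varepsilon)$ for $t\ge1\ge\varepsilon$. After an integration by parts, the contribution of $(T,\infty)$ is $O(T^{\theta'-\tau})$, uniformly in $\varepsilon$.
\end{proof}

Under (M), the lemma and \eqref{decay} give $\chi_k(j)=o(M(1/j))$ for $k\ge2$. Since $2\theta<1$, Karamata's theorem \cite{BGT} and \eqref{Kbounds} give $\|K_{k,n}\|_2=o(M(1/n))$. Thus
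\begin{equation}\label{reduc}
v_n=qI_2(K_{1,n})+o(M(1/n))\quad\text{in }L^2(\Omega).
\end{equation}

\subsection{Behavior of the term in the second chaos}

We assume (M) in this subsection. For $x\ne0$ put $g_x=(|x|/M(|x|))^{1/2}g(x,\cdot)$. Let $p_1$ be the marginal density of $U_1$. For $h\ge0$, homogeneity gives
\[
\int h(x+\Sigma\eta)|g(x,\eta)|^2d\eta=\int h(s)|s|^{-2H-2}p_1(x/s)\,ds=\frac1{|x|}\E\big[h(x/U_1)|x/U_1|^{-2H}\big].
\]
Suppose that $h$ is even and almost everywhere continuous, with $h(s)\le C\min(1,s^{2Q})$. Lemma \ref{Label} with $\Phi(t)=h(1/t)t^{2H}$ yields
\begin{equation}\label{mass}
\lim_{x\to0}\int h(x+\Sigma\eta)|g_x(\eta)|^2d\eta=\theta\int_0^\infty h(s)s^{-2H-\theta-1}ds .
\end{equation}
In particular,
\begin{equation}\label{m1}
m_1(x)\sim\mu\frac{M(|x|)}{|x|}\quad(x\to0),\qquad\mu=\frac\theta2\,\frac{J(H+\theta/2)}{J(H)}=\frac\theta2\E|\Xi|^{-\theta}.
\end{equation}

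The Fourier transform of $|x|^{\theta-1}$ is $\kappa_\theta|t|^{-\theta}$, with $\kappa_\theta=2\Gamma(\theta)\cos(\pi\theta/2)$. Put
\[
L(x,y)=|xy|^{(\theta-1)/2}\int_0^1e^{it(x-y)}dt,\qquad\|L\|_2^2=\kappa_\theta^2\iint_{[0,1]^2}\frac{ds\,dt}{|s-t|^{2\theta}}=\frac{\kappa_\theta^2}{(1-\theta)(1-2\theta)} .
\]
The variable $I_2(L)/(\sqrt2\|L\|_2)$ is the standard Rosenblatt variable $R_1^{1-\theta}$ of index $1-\theta$ (see \cite{DM,Ta}). Finally, put $E_n(x,y)=\langle e_{x/n},e_{y/n}\rangle$.

By homogeneity, the kernel which replaces $K_{1,n}$ for $n_l$ coefficients at scale $l$ is $lK_{1,n_l}(lx,ly)$. A unitary dilation and a division by $M(1/n)$ turn it into
\[
\tilde K^{(l)}_n(x,y)=\frac{l\,K_{1,n_l}(lx/n,ly/n)}{nM(1/n)} .
\]

\begin{prop}\label{Pker}
Assume (M). If $l$ is fixed and $n_l\sim n/l$, then $\|\tilde K_n^{(l)}-l^\theta\mu\,L\cdot E_n(l\cdot,l\cdot)\|_2\to0$, where the product of the kernels is pointwise.
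\end{prop}

\begin{proof}
Since $|E_n|\le1$, it is enough to show that the same rescaling of $K^0_{1,n_l}$ tends to $l^\theta\mu L$ in $L^2(\R^2)$. It converges almost everywhere by \eqref{m1}. By Lemma \ref{Label} and Parseval's formula,
\[
\frac{\chi_1(j)}{M(1/j)}\to\theta\int_0^\infty\chi(t)t^{\theta-1}dt=\frac\theta2\kappa_\theta\E|\Xi|^{-\theta}=\kappa_\theta\mu .
\]
Karamata's theorem and \eqref{Kbounds} then give $\|K^0_{1,n_l}\|_2/M(1/n)\to l^\theta\mu\|L\|_2$. Almost everywhere convergence together with convergence of the norms implies convergence in $L^2$.
\end{proof}

It remains to understand $E_n$. Let $\cO_\delta=\{\eta\in\R^{q-1}:|\Sigma\eta|\ge\delta\}$, and define
\[
\Upsilon(x,y)=\frac{\langle g(x,\cdot),g(y,\cdot)\rangle_{L^2(\cO_1)}}{\|g(x,\cdot)\|_{L^2(\cO_1)}\|g(y,\cdot)\|_{L^2(\cO_1)}} .
\]
By \eqref{mass}, this is well defined for small nonzero $x$ and $y$. The coherence condition says that the sections of $g$ near the hyperplane $\{\xi_1=0\}$ are asymptotically proportional:
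\begin{itemize}
\item[(C)] $\displaystyle\lim_{\varepsilon\to0}\frac1{4\varepsilon^2}\int_{-\varepsilon}^\varepsilon\int_{-\varepsilon}^\varepsilon|\Upsilon(x,y)|\,dx\,dy=1$.
\end{itemize}

\begin{lemma}\label{Lcoh}
Assume (M). Then $|E_n|\to1$ locally in measure if and only if (C) holds. In that case $E_n(l\cdot,l\cdot)-E_n\to0$ locally in measure for every $l$.
\end{lemma}

\begin{proof}
Let $x_n,y_n\to0$ be nonzero and let $|z_n|=1$. We claim that, for each $l$,
\begin{equation}\label{align}
\|e_{lx_n}-z_ne_{ly_n}\|\to0\quad\Longleftrightarrow\quad\|g_{x_n}-z_ng_{y_n}\|_{L^2(\cO_\delta)}\to0\ \text{ for all }\delta>0 .
\end{equation}
Up to a fixed unitary dilation, $e_{lx}$ is the function $\hat\psi(l(x+\Sigma\eta))g_x(\eta)$ divided by its norm. By \eqref{mass}, this norm has a positive limit, and the mass outside $\cO_\delta$ is at most $C\delta^{\tau-\theta}+o(1)$. Sandwiching indicator functions in \eqref{mass} also shows that, for every interval $I\subset(0,\infty)$ bounded away from zero,
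\begin{equation}\label{slab}
\int_{|\Sigma\eta|\in I}|g_x|^2d\eta\to\theta\int_Is^{-2H-\theta-1}ds .
\end{equation}
Since $\hat\psi$ is Lipschitz, on $\cO_\delta$ we may replace $\hat\psi(l(x+\Sigma\eta))$ by $\hat\psi(l\Sigma\eta)$ with an error $o(1)$ in $L^2$. As $\hat\psi$ is bounded, the implication from right to left follows.

For the other implication, note that $\hat\psi$ is entire and nonzero, so it has finitely many zeros in a bounded interval. Remove from $\cO_\delta$ the points where $|\Sigma\eta|$ is large or $l\Sigma\eta$ is close to one of these zeros. By \eqref{slab}, the removed set has arbitrarily small limiting mass for $|g_x|^2d\eta$. On the rest, $|\hat\psi(l\Sigma\eta)|$ is bounded below. This proves \eqref{align}.

By homogeneity, $\Upsilon(px,py)$ is the normalized inner product of $g_x$ and $g_y$ in $L^2(\cO_{1/p})$. By \eqref{slab}, the two norms have the same positive limit. So $|\Upsilon(px_n,py_n)|\to1$ if and only if $g_{x_n}-z_n^{(p)}g_{y_n}\to0$ in $L^2(\cO_{1/p})$ for some unimodular $z_n^{(p)}$. Restriction to $\cO_1$ then shows that $z_n^{(p)}-z_n^{(1)}\to0$. Together with \eqref{align}, this gives
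\[
|\langle e_{x_n},e_{y_n}\rangle|\to1\quad\Longleftrightarrow\quad|\Upsilon(px_n,py_n)|\to1\ \text{ for all integers }p\ge1 .
\]
In that case $\langle e_{lx_n},e_{ly_n}\rangle-\langle e_{x_n},e_{y_n}\rangle\to0$, because the right side of \eqref{align} does not involve $l$.

Condition (C) means that $|\Upsilon(p\,\cdot/n,p\,\cdot/n)|\to1$ locally in measure for every $p$. The lemma follows by taking $(x_n,y_n)=(x/n,y/n)$ along almost everywhere convergent subsequences, with a diagonal extraction in $p$.
\end{proof}

We can now state the result of this section.

\begin{theorem}\label{Tros}
Let $X$ be given by \eqref{dob}, with $q\ge2$ and $0<H<1$. Let $Q\ge1$, assume (M), and put
\[
c_\psi=q\,\Gamma(1+\theta)\cos\Big(\frac{\pi\theta}2\Big)\sqrt{\frac2{(1-\theta)(1-2\theta)}}\ \frac{J(H+\theta/2)}{J(H)} .
\]
Then $\limsup_n\sigma_n/M(1/n)\le c_\psi$, and the following statements are equivalent.
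\begin{itemize}
\item[(a)] $v_n/M(1/n)$ converges in law to $c_\psi R_1^{1-\theta}$.
\item[(b)] $\sigma_n/M(1/n)\to c_\psi$.
\item[(c)] The kernel $g$ satisfies (C).
\end{itemize}
When they hold, for every $\ell\ge1$ and as $N/a\to\infty$,
\[
\Big(\frac{V_N(la)}{M(1/N_{la})}\Big)_{1\le l\le\ell}\ \xrightarrow{\ \mathcal D\ }\ c_\psi R_1^{1-\theta}\,(1,\dots,1).
\]
\end{theorem}

\begin{proof}
We have $c_\psi=\sqrt2\,q\mu\|L\|_2$. By \eqref{reduc} and Proposition \ref{Pker},
\[
\frac{\sigma_n^2}{M(1/n)^2}=2q^2\mu^2\iint|L|^2|E_n|^2dx\,dy+o(1).
\]
This gives the upper bound. Since $L\ne0$ almost everywhere, (b) holds if and only if $|E_n|\to1$ locally in measure. By Lemma \ref{Lcoh}, (b) and (c) are equivalent. By the upper bound and hypercontractivity, the squares of $v_n/M(1/n)$ are uniformly integrable, so (a) implies (b).

Assume (b), and let $\pi$ be the standard Gaussian measure on $\R$. By Fubini's theorem there are points $y_n$ with $\int(1-|E_n(x,y_n)|)\pi(dx)\to0$. Let $u_n(x)$ be the phase of $E_n(x,y_n)$, taken to be one where this number vanishes. Then $\|e_{x/n}-u_n(x)e_{y_n/n}\|\to0$ in $\pi$-measure. Hence $E_n(x,y)-u_n(x)\overline{u_n(y)}\to0$ locally in measure.

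By Proposition \ref{Pker}, $\tilde K_n^{(1)}$ is then within $o(1)$, in Hilbert-Schmidt norm, of the operator with kernel $\mu u_n(x)L(x,y)\overline{u_n(y)}$. This operator is unitarily equivalent to $\mu L$. The $p$th cumulant of $I_2(K)$ is $2^{p-1}(p-1)!\tr K^p$ for $p\ge2$, and laws in the second chaos are determined by their cumulants \cite{NP}. With \eqref{reduc}, this proves (a).

For the last assertion, self-similarity reduces us to $a=1$. Put $n=N_1$ and $n_l=N_l$. We have $M(1/n_l)\sim l^\theta M(1/n)$, and \eqref{reduc} holds at each scale. By Proposition \ref{Pker} and Lemma \ref{Lcoh}, $\|l^{-\theta}\tilde K_n^{(l)}-\tilde K_n^{(1)}\|_2\to0$. So the differences between the components of the vector tend to zero in $L^2(\Omega)$.
\end{proof}

\section{Applications}\label{Sapp}

\subsection{Rosenblatt and Hermite processes}

The Hermite process of order $q\ge2$ and index $H\in(1/2,1)$ has the form \eqref{dob} with
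\[
g(\xi)=\frac c{i\Sigma\xi}\prod_{j=1}^q|\xi_j|^{(\theta-1)/2},\qquad\theta=\frac{2(1-H)}q .
\]
By the composition formula for Riesz kernels, the density of $A_k$, $k<q$, is proportional to $|v|^{k\theta-1}|1-v|^{(q-k)\theta-1}$. Thus $M_k(\varepsilon)\sim c_k\varepsilon^{k\theta}$ with $c_k>0$, and (M) holds for every $Q\ge1$. As $x\to0$, the function $|x|^{(1-\theta)/2}g(x,\cdot)$ has a nonzero limit in $L^2(\cO_1)$, so (C) holds.

Theorem \ref{Tros} shows that the variables $N_{la}^\theta V_N(la)$, $1\le l\le\ell$, converge jointly to the same multiple of $R_1^{1-\theta}$. For $q=2$ we have $\theta=1-H$, and we recover Theorems 3 and 4 of \cite{BT}.

\subsection{The same rate with another limit}

Let $q=2$ and $H\in(1/2,1)$. Multiply the Rosenblatt kernel by $\mathbf 1\{\xi_1\xi_2>0\}$ and normalize it again. Then $U_1$ has density proportional to $(u(1-u))^{-H}$ on $(0,1)$, so (M) holds with $M(\varepsilon)\sim c\varepsilon^{1-H}$.

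If $xy<0$, the vectors $e_x$ and $e_y$ have disjoint supports. On the other hand, $g_x$ converges in each $L^2(\cO_\delta)$ as $x\to0$ from either side. By \eqref{align}, $E_n\to\mathbf 1\{xy>0\}$ almost everywhere. By \eqref{reduc} and Proposition \ref{Pker}, $n^{1-H}v_n$ converges in law, for every wavelet, to a positive multiple of $I_2(L\mathbf 1\{xy>0\})$.

This limit is not a multiple of a Rosenblatt variable of any index. Indeed, the law of $I_2(K)$ determines the nonzero eigenvalues of $K$ with their multiplicities. The two diagonal blocks of $L\mathbf 1\{xy>0\}$ are exchanged by reflection and conjugation, so all these multiplicities are even. For any $\theta\in(0,1/2)$, however, $L$ has the same nonzero spectrum as the positive kernel $\kappa_\theta|s-t|^{-\theta}$ on $[0,1]$. Its top eigenvalue is simple by the Perron-Frobenius theorem.

\subsection{Normal limits in every chaos}

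The exponent $1/2$ in (M) marks the transition to normal limits.

\begin{prop}
Let $X$ be given by \eqref{dob} and let $Q>H+1/4$. If $M_k(\varepsilon)=o(\sqrt\varepsilon)$ for $1\le k<q$, then $v_n/\sigma_n$ converges in law to $\mathcal N(0,1)$. If moreover these $M_k(\varepsilon)$ are $O(\varepsilon^{\theta})$ for some $\theta>1/2$, then $\sigma_n\asymp n^{-1/2}$.
\end{prop}

\begin{proof}
Lemma \ref{Label} with $M^*(\varepsilon)=\min(1,\sqrt\varepsilon)$ gives $\chi_k(j)=o(j^{-1/2})$ for $1\le k\le q$. By \eqref{Kbounds} and \eqref{add}, $\|K_{k,n}\|_\infty=o(n^{-1/2})=o(\sigma_n)$, and Proposition \ref{Pclt} applies. Under the stronger assumption, the same lemma gives $\chi_k(j)=o(j^{-\theta'})$ for $1/2<\theta'<\min(\theta,\tau)$. Then \eqref{vn} and \eqref{Kbounds} give $\sigma_n^2=O(1/n)$. The lower bound is \eqref{add}.
\end{proof}

For example, suppose that the restriction of $g$ to $\{\Sigma u=1\}$ is bounded and compactly supported. Then each $A_k$ with $k<q$ has a bounded density, and both conclusions hold. So, for every $H\in(0,1)$, every chaos of order $q\ge2$ contains self-similar processes with stationary increments whose wavelet variation is asymptotically normal at the rate $\sqrt{N_a}$, for all wavelets with $Q>H+1/4$.

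\end{document}
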